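\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\shrink}{\operatorname{shrink}}
\newcommand{\GAP}{\mathcal{GAP}}
\newcommand{\cD}{\mathcal{D}}

\title{Optimal Differentially Private Principal Component Analysis\\ of Sparse Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private PCA of $n$ records in the unit ball of $\reals^d$, each with at most $s$ nonzero entries. Gilad-Bachrach and Gonen sought private methods whose running time benefits from such sparsity. We show that sparsity also removes the dimension from the cost of privacy.

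Up to logarithmic factors, we determine the optimal error for the leading component as a function of $n,d,s$ and $\eps$. No eigengap, incoherence or distributional assumption is made. In high dimension the error is
\[
\frac{\sqrt s}{n\eps}+\frac{s^{1/8}}{(n\eps)^{3/4}}\quad\text{under approximate privacy,}\qquad
\frac{s}{n\eps}+\frac{\sqrt s}{(n\eps)^{3/4}}\quad\text{under pure privacy.}
\]
Both rates are attained in polynomial time by a variant of the power method. The same method reaches any fixed relative accuracy in nearly linear time as soon as the top eigenvalue of $\sum_i x_ix_i^\top$ exceeds $\tO(\sqrt s/\eps)$, respectively $\tO(s/\eps)$.
\end{abstract}

\section{Introduction}

\emph{Principal component analysis} (PCA) is often applied to data about individuals, and it is among the most studied tasks in \emph{differential privacy}. Its worst-case cost is known. The loss in captured variance is of order $\sqrt d/(n\eps)$ under approximate privacy \cite{DTTZ} and $d/(n\eps)$ under pure privacy \cite{CSS,KT}. These bounds say little when the dimension $d$ is very large.

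Data of very large dimension is usually \emph{sparse}. A customer buys a few products from a catalog, and a document uses a few words from a vocabulary. With such data in mind, and following a question of \cite{KT}, Gilad-Bachrach and Gonen \cite{GG} proposed to run a fast non-private solver and perturb its output. This keeps the running time of the solver. However, it needs an eigengap, and its error is still polynomial in $d$. It is not obvious that one can do better, since sparse records can have a dense covariance matrix and a dense leading eigenvector.

Our main contribution is to determine the cost of privacy for sparse records, under both notions of privacy. The dimension can be removed up to logarithmic factors, and the resulting error decays as $n^{-3/4}$. This is faster than the rate $n^{-1/2}$ that follows from private estimates of the covariance matrix. Our method consists of sparse matrix-vector products, Gaussian noise and soft thresholding.

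\subsection{Problem Definition}

A \emph{sample} $S$ is a multiset of at most $n$ records, where $n$ is public. Each record $x\in\reals^d$ has $\|x\|\le1$ and at most $s$ nonzero entries. Let $X$ be the matrix whose rows are the records. Let $A=X^\top X$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We do not normalize $A$, so $\lambda_1\le\tr A\le n$. We look for a unit vector $u$ subject to two requirements.

\medskip\noindent\textbf{Accuracy:} the \emph{error} $(\lambda_1-u^\top Au)/n$ should be small.

\medskip\noindent\textbf{$(\eps,\delta)$-differential privacy:} whenever $S'$ is obtained from $S$ by adding or removing a record, the algorithm $\mathcal A$ satisfies, for every event $F$,
\[
\Pr[\mathcal A(S)\in F]\le e^{\eps}\Pr[\mathcal A(S')\in F]+\delta .
\]
Privacy is \emph{pure} if $\delta=0$ and \emph{approximate} otherwise. We always take $\eps\le1$.

\medskip
The \emph{minimax error} is the smallest worst-case expected error of a private algorithm. The symbols $\tO$ and $\tilde\Theta$ hide factors polylogarithmic in $n$, $d$, the inverse failure probability $1/\beta$ and, in the approximate case, $1/\delta$. Running times are expected numbers of real arithmetic operations, with exact sampling from standard distributions.

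\section{Algorithms and Main Result}

Our analysis of accuracy uses sparsity only through a norm. Let $\|\cdot\|_K$ be a norm such that $\|x\|_K\le1$ for all records, and let $\|\cdot\|_K^*$ be its dual. Let $w\ge1$ be an upper bound on the Gaussian width $\bE\|g\|_K^*$, where $g\sim N(0,I)$. Define
\[
\shrink_\theta(v)=\arg\min_h\ \tfrac12\|h-v\|^2+\theta\|h\|_K .
\]
For sparse records we take $\|x\|_K=\|x\|_1/\sqrt s$ and $w=\sqrt{2s\ln(2d)}$. Then $\shrink_\theta$ is soft thresholding at $\theta/\sqrt s$. Throughout, $\beta\le1/2$ and
\[
\ell=\lceil C_0\ln(2nd/\beta)\rceil
\]
for a sufficiently large absolute constant $C_0$.

A power iteration computes $Ay=\sum_x\langle x,y\rangle x$. This is a sum of sparse vectors, so one can add noise and then shrink. Doing so directly runs into two difficulties.

First, shrinkage creates a bias that scales with $\|Xy\|$. At a Gaussian starting point this is about $\sqrt{\tr A}$, while the component along the leading eigenvector is about $1$. We therefore shrink only the contribution of records for which $|\langle x,y\rangle|$ is too large to be explained by Gaussian noise. The bias then scales with the part of $y$ that has already been amplified.

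Second, the bias accumulates over the iterations. We therefore shrink the \emph{running sum} of the noisy products and feed its increments to the iteration, so that the errors telescope.

Algorithm~\ref{alg:power} combines the two ideas. It needs a normalization $\nu$ close to $\lambda_1$, which Algorithm~\ref{alg:search} finds by successive refinement. By convention, normalizing the zero vector gives a fixed unit vector.

\begin{algorithm}[ht]
\caption{$\textsc{Power}(\nu,T)$}\label{alg:power}
\begin{algorithmic}
\STATE \textbf{Parameters:} noise level $\sigma\ge1$; $\ \tau_p=2^p\ell$ for $p=0,\dots,\ell$; $\ \Lambda=\sigma Tw\ell$
\STATE Draw $y_0\sim N(0,I)$. Set $H_0=0$ and $t=0$
\WHILE{$t<T$ and $\|y_t\|\le2^\ell$}
\STATE Define the \emph{level} of $x$ as the least $p\ge0$ with $|\langle x,y_t\rangle|\le\tau_p$
\STATE For each $p$, let $b_{t,p}$ be the sum of $\langle x,y_t\rangle x$ over the records of level $p$
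\STATE For each $p$, draw $g_{t,p}\sim N(0,I)$ and let $\hat b_{t,p}=b_{t,p}+\sigma\sqrt T\,\tau_p\,g_{t,p}$
\STATE $H_{t+1}=\sum_{p=1}^{\ell}\shrink_{\Lambda\tau_p}\big(\sum_{j\le t}\hat b_{j,p}\big)$
\STATE $y_{t+1}=(\hat b_{t,0}+H_{t+1}-H_t)/\nu$, \quad $t\leftarrow t+1$
\ENDWHILE
\STATE Return the normalization of $\bar y=y_0+\dots+y_{t-1}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Search}(\gamma)$}\label{alg:search}
\begin{algorithmic}
\STATE Set $\hat\lambda=1$
\FOR{$i=0,\dots,\lceil\log_2(1/\gamma)\rceil$}
\STATE Let $T=2^i\ell^3$. For each integer $|j|\le\ell^3$, make $\ell$ independent runs of $\textsc{Power}(\hat\lambda e^{j\ell/T},T)$
\STATE Give each returned vector $u$ the \emph{score} $u^\top Au+N(0,\sigma^2)$
\STATE Replace $\hat\lambda$ by the maximum of $\hat\lambda$ and these scores
\ENDFOR
\STATE Return the vector with the largest score
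\end{algorithmic}
\end{algorithm}

In the next two theorems $2\le s\le d$ and $\eps\le c$, where $c>0$ is an absolute constant. The restrictions involving $c$ are needed only for the lower bounds, and these lose no logarithmic factors.

\begin{theorem}[Main theorem: approximate case]\label{thm:approx}
For $0<\delta\le c/n$, the minimax error under $(\eps,\delta)$-differential privacy is
\[
\tilde\Theta\left(\min\left\{1,\ \frac{\sqrt d}{n\eps},\ \frac{\sqrt s}{n\eps}+\frac{s^{1/8}}{(n\eps)^{3/4}}\right\}\right).
\]
The upper bound is attained in polynomial time.
\end{theorem}

\begin{theorem}[Main theorem: pure case]\label{thm:pure}
The minimax error under $(\eps,0)$-differential privacy is
\[
\tilde\Theta\left(\min\left\{1,\ \frac{\sqrt{sd}}{n\eps},\ \frac{s}{n\eps}+\frac{\sqrt s}{(n\eps)^{3/4}}\right\}\right).
\]
The upper bound is attained in polynomial time.
\end{theorem}

For sparse data $\lambda_1$ is often far smaller than $n$, and then relative accuracy is more informative. Let
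\[
\Gamma=\sqrt s/\eps\ \text{ in the approximate case,}\qquad \Gamma=s/\eps\ \text{ in the pure case.}
\]

\begin{theorem}[Nearly linear time]\label{thm:fast}
Let $\gamma\in[1/n,1]$ and $k\in[d]$. Under either notion of privacy, there is a private algorithm that runs in time $\tO(k(ns+kd)/\gamma)$ and returns orthonormal vectors $u_1,\dots,u_k$ with the following property. For every sample, with probability at least $1-\beta$,
\[
u_j^\top Au_j\ \ge\ (1-\gamma)\lambda_j-\tO\big(k^{1/4}\sqrt{\Gamma\lambda_j}\big)\qquad\text{for all }j\le k .
\]
\end{theorem}

For $k=1$ the term $\sqrt{\Gamma\lambda_1}$ is necessary at every scale $\lambda_1\ge\Gamma$ (Remark~\ref{rem:scale}). Finally, we specialize to the stochastic setting of \cite{GG}.

\begin{corollary}\label{cor:gap}
Let the records be drawn i.i.d.\ from a distribution $\cD$ on $s$-sparse vectors in the unit ball. Let $C=\bE[xx^\top]$, suppose that $\GAP=\lambda_1(C)-\lambda_2(C)>0$, and let $\alpha\in(0,1)$. Then
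\[
n=\tO\left(\frac1{\GAP\,\alpha}+\frac\Gamma\alpha\Big(1+\frac1{\sqrt{s\,\GAP}}\Big)\right)
\]
records suffice to find privately, with probability at least $0.9$, a unit vector with $u^\top Cu\ge\lambda_1(C)-\alpha$.
\end{corollary}

\section{Related Work}

For dense records, the optimal error is attained by Gaussian input perturbation \cite{DTTZ} and by the exponential mechanism \cite{CSS,KT}; see also \cite{DN}. Our main theorems recover these rates at $s=d$. The sample complexities stated in \cite{GG} are $\tO(\sqrt d/(\GAP\,\eps\alpha))$ and $\tO(d^{3/2}/(\GAP\,\eps\alpha))$. Corollary~\ref{cor:gap} implies the same bounds with $\sqrt s$ in place of $\sqrt d$ and $s$ in place of $d^{3/2}$.

The closest dimension-free results concern mean estimation. The projection mechanism \cite{NTZ} denoises a private mean, and Ghazi et al.\ \cite{sparse} found nearly optimal rates for means of sparse vectors. Applied to the $s^2$-sparse matrices $xx^\top$, their bounds give PCA error $\tO(\sqrt{s/(n\eps)})$ in the approximate case and $\tO(s/\sqrt{n\eps})$ in the pure case. These bounds are informative only when $\lambda_1$ grows at least like $\sqrt n$. Relative error guarantees are known for counting queries \cite{PREM}, by an algorithm that maintains a histogram over the whole domain. Graph Laplacians are a special case of $s=2$, and \cite{FLPXZ,graphs} give recent results on releasing graph spectra and cuts.

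Private power iterations were analyzed in \cite{HR,HP} under incoherence. The recent versions \cite{NEN,LNEN} protect entire records, and their bounds depend on the eigengap and the coherence. Other work assumes Gaussian-like data \cite{LKJO,GKTY}, or a sparse covariance matrix or eigenvector \cite{WX,KPST}. None of these assumptions follows from sparsity of the records.

Several of our tools have precedents. Thresholded power iterations are used to find sparse eigenvectors \cite{YZ}. Thresholding a running sum is the idea of regularized dual averaging \cite{Xiao}, and iterate averaging is classical \cite{PJ}. Conversions to pure privacy appear in \cite{BS,LWMW,QGEM}, and we prove the one that we need. Our lower bounds start from the standard fingerprinting \cite{BUV,BSU} and packing \cite{HT} arguments, arranged in blocks as in \cite{sparse}. The new step there is the embedding into PCA that yields the exponent $3/4$.

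\section{Analysis}

We treat privacy first. We then prove two bounds on accuracy, one useful when $\lambda_1$ is small and one when it is large. The lower bounds come next, and the last part combines the results.

\subsection{Privacy}\label{sec:privacy}

\begin{definition}
A \emph{Gaussian query algorithm} accesses $S$ only through boundedly many queries. A query is a vector-valued function $\phi_t$, chosen using the coins of the algorithm and the earlier answers. Its answer is $\sum_{x\in S}\phi_t(x)+g_t$, where $g_t$ is a fresh standard Gaussian vector. The algorithm has \emph{budget} $\rho$ if $\sum_t\|\phi_t(x)\|^2\le2\rho$ for all $x$ in the unit ball, all coins and all sequences of answers.
\end{definition}

Such an algorithm can also be run on records with real weights, by weighting the sums.

\begin{lemma}\label{lem:privacy}
Consider a Gaussian query algorithm with budget $\rho$.
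\begin{enumerate}
\item It is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$.
\item Suppose that the records lie in the support of a distribution $\pi$ on a finite subset of the unit ball. Let $h\ge\rho$ satisfy $\beta\pi(x)/4\ge e^{-h}$ on this support, and let $W=\sqrt{h/\rho}$. Toss a coin with heads probability $\beta/2$ until it shows tails. For each heads, add to $S$ an independent record drawn from $\pi$, with weight $\pm W$ and a uniform sign. Running the algorithm on the result is $(2\sqrt{\rho h},0)$-differentially private.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the coins of the query algorithm. The first part is standard \cite{BS}. The privacy loss is $\sum_t\pm\langle g_t,\phi_t(x)\rangle+\frac12\sum_t\|\phi_t(x)\|^2$. The second sum is at most $\rho$. The first is a martingale with conditionally Gaussian increments and total conditional variance at most $2\rho$. It exceeds $2\sqrt{\rho\ln(1/\delta)}$ with probability at most $\delta$.

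For the second part, fix also a sequence of answers, which determines the queries. Let $f(S)$ be the density of this sequence on the weighted sample $S$. Write $S+t[x]$ for $S$ with weight $t$ added at $x$. The function $t\mapsto\ln f(S+t[x])$ is quadratic, with second derivative $-\sum_j\|\phi_j(x)\|^2\ge-2\rho$. Adding $\rho t^2$ makes it convex. Since $W\ge1$, for either sign,
\[
f(S\pm[x])\le e^{\rho W}f(S)^{1-1/W}f(S\pm W[x])^{1/W}.
\]
Let $Z$ denote the added records and let $F(S)=\bE f(S+Z)$. By H\"older's inequality, the same bound holds for $F$.

With probability $\beta\pi(x)/4$, the first toss adds $x$ with the given sign. Conditioned on this event, the remaining added records are distributed as $Z$. Hence $F(S)\ge e^{-h}F(S\pm W[x])$, and so
\[
F(S\pm[x])\le e^{\rho W+h/W}F(S)=e^{2\sqrt{\rho h}}F(S).\qedhere
\]
\end{proof}

Each iteration of \textsc{Power} is one query, whose answer is $(\hat b_{t,p}/(\sigma\sqrt T\tau_p))_{p}$. By the stopping rule, every $x$ in the unit ball has exactly one level in $\{0,\dots,\ell\}$. Thus $\|\phi_t(x)\|^2\le1/(\sigma^2T)$, and a run contributes at most $1/\sigma^2$ to $\sum_t\|\phi_t(x)\|^2$. So does a score. \textsc{Search} makes $O(\ell^5)$ runs, and Section~\ref{sec:rank} adds $O(\ell)$ steps of the same cost. Therefore
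\begin{equation}\label{eq:sigma}
\sigma=\ell^3\sqrt{k/\rho}
\end{equation}
keeps $k$ executions of \textsc{Search} and these further steps within budget $\rho$. We choose $\rho$ so as to spend at most $\eps/2$.

\medskip\noindent\textbf{Approximate case.} Take $\rho=\eps^2/(64\ln(e/\delta))$.

\medskip\noindent\textbf{Pure case.} Round every entry toward zero to a multiple of $1/(ns)$. Each record moves by at most $1/n$, so $A$ moves by at most $2$ in operator norm and its trace does not grow. This is absorbed in all our bounds. To draw from $\pi$, pick $s$ distinct coordinates uniformly, fill them with uniform multiples of $1/(ns)$ in $[-1,1]$, and return $0$ if the norm exceeds $1$. Every rounded record has probability at least $(d(2ns+1))^{-s}$. We may thus take $h=\Theta(s\ell)$ and $\rho=\eps^2/(16h)$. With probability $1-\beta/2$ nothing is added to $S$, and we analyze accuracy on this event.

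\medskip
In both cases, for sparse records,
\begin{equation}\label{eq:scale}
\sigma=\tO\big(\Gamma\sqrt{k/s}\big),\qquad\sigma w=\tO\big(\Gamma\sqrt k\big).
\end{equation}

\subsection{Shrinkage of Running Sums}

We regard all the vectors $g_{t,p}$ with $t<T$ as drawn in advance. If $\|v\|_K\le1$, then $w\ge\bE|\langle g,v\rangle|=\sqrt{2/\pi}\,\|v\|$. So $\|\cdot\|_K^*$ is Lipschitz with constant $w\sqrt{\pi/2}$. By Gaussian concentration, with probability at least $1-T\ell e^{-\ell}$,
\begin{equation}\label{eq:dual}
\Big\|\sum_{j<t}g_{j,p}\Big\|_K^*\le w\ell\sqrt T\qquad\text{for all }t\le T\text{ and }1\le p\le\ell .
\end{equation}

\begin{lemma}\label{lem:shrink}
Let the thresholds be $\tau_p=2^p\tau_0$ for any $\tau_0>0$. If \eqref{eq:dual} holds, then at every step
\[
\Big\|H_t-\sum_{j<t}\sum_{p=1}^\ell b_{j,p}\Big\|^2\le8\ell\Lambda\sum_{j<t}\ \sum_{x\in S:\,|\langle x,y_j\rangle|>\tau_0}\langle x,y_j\rangle^2 .
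\]
\end{lemma}

\begin{proof}
Fix $p\ge1$, and let $b=\sum_{j<t}b_{j,p}$ and $\theta=\Lambda\tau_p$. The noisy sum is $b+\zeta$ with $\|\zeta\|_K^*\le\theta$. Let $b'=\shrink_\theta(b+\zeta)$. Comparing the objective at $b'$ and at $b$ gives
\[
\tfrac12\|b'-b\|^2\le\langle\zeta,b'-b\rangle+\theta\|b\|_K-\theta\|b'\|_K\le2\theta\|b\|_K .
\]
Each term $\langle x,y_j\rangle x$ of $b$ has $\tau_p<2|\langle x,y_j\rangle|$. So $\tau_p\|b\|_K\le2\sum\langle x,y_j\rangle^2$, where the sum is over these terms. Thus $\|b'-b\|^2\le8\Lambda\sum\langle x,y_j\rangle^2$. Now sum over the $\ell$ levels and apply the Cauchy--Schwarz inequality.
\end{proof}

We next separate the iterate into a Gaussian part and a remainder. Let $M=A/\nu$, and let $P$ project onto the eigenvectors of $A$ with eigenvalue greater than $\nu$. Let $t^*$ be the value of $t$ at which \textsc{Power} stops. Put
\[
\xi_t=\frac{\sigma\sqrt T\,\ell}{\nu}\,g_{t,0},\qquad\Xi_t=\sum_{j<t}\xi_j,\qquad e_t=\frac1\nu\Big(H_t-\sum_{j<t}\sum_{p\ge1}b_{j,p}\Big).
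\]
Since $\sum_{p\ge0}b_{t,p}=Ay_t$, the iteration reads $y_{t+1}=My_t+\xi_t+e_{t+1}-e_t$. Summing over $t<t^*$,
\begin{equation}\label{eq:average}
(M-I)\bar y=y_{t^*}-y_0-\Xi_{t^*}-e_{t^*}.
\end{equation}
Define $G_0=(I-P)y_0$ and $G_{t+1}=MG_t+(I-P)\xi_t$ for all $t<T$. The remainder $v_t=y_t-G_t$ satisfies
\begin{equation}\label{eq:remainder}
v_0=Py_0,\qquad v_{t+1}=Mv_t+E_{t+1}-E_t,\qquad\text{where }E_t=e_t+P\,\Xi_t .
\end{equation}

\begin{lemma}\label{lem:split}
Fix $\nu$ and $T\le n$ with $\sigma T\ell\le\nu$. Then $G_t$ and $\Xi_t$ are centered Gaussian vectors with covariance at most $2I$ and $I$, respectively. With probability at least $0.99$, the vectors $y_0$, $G_t$ and $\Xi_t$ ($t\le T$) all have norm at most $2^{\ell/2}$, and
\[
\|e_t\|\le\frac{6\ell T\sqrt{\sigma w\lambda_1}}{\nu}\ \max_{j<t}\|v_j\|\qquad\text{for }1\le t\le t^* .
\]
\end{lemma}

\begin{proof}
Each $\xi_t$ has covariance at most $I/T$, and $M$ is a contraction on the range of $I-P$. This gives the covariance bounds. By Markov's inequality, Gaussian tail bounds and the choice of $\ell$, the following hold together with probability at least $0.99$: the norm bounds, the event \eqref{eq:dual}, and $|\langle x,G_t\rangle|\le\ell/2$ for all $x\in S$ and $t\le T$.

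On this event, $|\langle x,y_j\rangle|>\ell$ implies $|\langle x,y_j\rangle|\le2|\langle x,v_j\rangle|$. The inner sum in Lemma~\ref{lem:shrink} is therefore at most $4\lambda_1\|v_j\|^2$. Hence $\nu^2\|e_t\|^2\le32\,\ell^2T^2\sigma w\lambda_1\max_{j<t}\|v_j\|^2$.
\end{proof}

The vector $G_t$ may have norm about $\sqrt d$, but it does not appear in the bound on $e_t$. This is how the dimension is removed.

\subsection{Power Iterations with Small Cumulative Error}

The next lemma is deterministic. It requires the cumulative error to be smaller than the iterates only by a factor that will be polylogarithmic.

\begin{lemma}\label{lem:cone}
Let $0\preceq M\preceq(1+\kappa)I$ with $\kappa>0$, and let $\omega\ge1/T$. Let $Q$ project onto the eigenvectors of $M$ with eigenvalue greater than $e^\omega$. Suppose that $v_{t+1}=Mv_t+E_{t+1}-E_t$ for $0\le t<t^*\le T$, where $E_0=0$ and
\[
\|v_0\|\le2\|Qv_0\|,\qquad\|E_t\|\le\theta\max_{j<t}\|v_j\|,\qquad\theta\le\frac1{30(\kappa T+\ln T+2)} .
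\]
Let $a_t=\|Q(v_t-E_t)\|$. Then $\|v_t\|\le10a_t$ for $0\le t\le t^*$, and $a_t\ge e^{\omega-1/T}a_{t-1}$ for $1\le t\le t^*$.
\end{lemma}

\begin{proof}
The vectors $\hat v_t=v_t-E_t$ satisfy $\hat v_{t+1}=M\hat v_t+(M-I)E_t$. The claim holds at $t=0$. Assume that it holds up to $t<t^*$. Then $a_0\le\dots\le a_t$. So $\|E_j\|\le10\theta a_j$ for $j\le t$, and $\|E_{t+1}\|\le10\theta a_t$. Since $\|Q(M-I)\|\le\kappa$,
\[
a_{t+1}\ge(e^\omega-10\theta\kappa)a_t\ge e^\omega\Big(1-\frac1{3T}\Big)a_t\ge e^{\omega-1/T}a_t .
\]
Consequently $e^{\omega(t+1-j)}a_j\le e\,a_{t+1}$ for all $j\le t+1$. Unrolling the recursion,
\[
(I-Q)\hat v_{t+1}=M^{t+1}(I-Q)v_0+\sum_{i=0}^tM^i(M-I)(I-Q)E_{t-i}.
\]
Let $\mu$ be an eigenvalue of $M$ on the range of $I-Q$. If $\mu\le1$, then $\mu^i(1-\mu)\le1/(i+1)$. Otherwise $\mu^i(\mu-1)\le\kappa e^{\omega i}$. Therefore
\begin{align*}
\|(I-Q)\hat v_{t+1}\|&\le2e^{\omega(t+1)}a_0+10\theta\sum_{i=0}^t\Big(\kappa+\frac1{i+1}\Big)e^{\omega i}a_{t-i}\\
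&\le\big(2e+10e\,\theta(\kappa T+\ln T+1)\big)a_{t+1}\le7a_{t+1}.
\end{align*}
Thus $\|v_{t+1}\|\le8a_{t+1}+\|E_{t+1}\|\le10a_{t+1}$.
\end{proof}

To apply the lemma we need a value of $\nu$ for which the slowly growing directions do not outnumber the quickly growing ones. The pigeonhole principle provides one. This step replaces the eigengap assumption.

\begin{lemma}\label{lem:run}
Let $\ell^3\le T\le T^*:=\ell^{-4}\sqrt{\lambda_1/(\sigma w)}$ and $\omega=\ell/T$. Every grid $\{\hat\lambda e^{j\omega}:j\in\mathbb Z\}$ with $\hat\lambda>0$ contains a point $\nu\in[e^{-\ell^2/T}\lambda_1,\lambda_1]$ such that, with probability at least $1/3$, the output of $\textsc{Power}(\nu,T)$ satisfies
\[
u^\top Au\ge(1-54\ell^2/T)\lambda_1 .
\]
\end{lemma}

\begin{proof}
Let $m(\nu)$ be the number of eigenvalues of $A$ greater than $\nu$. Start at the largest grid point strictly below $\lambda_1$, where $m\ge1$, and move down the grid. Since $m\le d$, within $\log_2d+1\le\ell-1$ steps we reach a point $\nu$ with $1\le m(\nu)\le2m(e^\omega\nu)$. It lies in the stated interval. In particular, $\nu\ge\lambda_1/2$ and $M\preceq(1+\kappa)I$ for $\kappa=2\ell^2/T$.

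Because $1\le T\le T^*$ and $w\ge1$, we have
\begin{equation}\label{eq:small}
\ell T\,\frac{\sigma}{\lambda_1}\le\ell T\sqrt{\frac{\sigma w}{\lambda_1}}\le\ell^{-3}.
\end{equation}
So Lemma~\ref{lem:split} applies. Let $Q$ be as in Lemma~\ref{lem:cone}, and consider three further events.
\begin{itemize}
\item $\|(P-Q)y_0\|\le\|Qy_0\|$. This has probability at least $1/2$, since the two vectors are independent and the rank of $P-Q$ is at most that of $Q$.
\item $\|Py_0\|^2\ge m(\nu)/400$. This fails with probability at most $\sqrt{e/400}<0.09$, by the lower tail bound for the chi-squared distribution.
\item $\max_{t\le T}\|P\,\Xi_t\|\le10\sqrt{m(\nu)}\,\sigma T\ell/\nu$. This fails with probability at most $0.01$, by Doob's inequality.
\end{itemize}
With probability at least $1/3$, these events and that of Lemma~\ref{lem:split} all hold. Then $\|v_0\|\le2\|Qv_0\|$ and $\|P\,\Xi_t\|\le400\,\ell T(\sigma/\lambda_1)\|v_0\|$. By \eqref{eq:small}, the errors in \eqref{eq:remainder} satisfy $\|E_t\|\le412\,\ell^{-3}\max_{j<t}\|v_j\|$. Since $\kappa T+\ln T+2\le3\ell^2$ and $\ell$ is large, Lemma~\ref{lem:cone} applies.

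Let $a=a_{t^*}$. If $t^*=T$, then $a\ge e^{\ell-1}a_0\ge e^{\ell-1}/40$. Otherwise $\|y_{t^*}\|>2^\ell$, so $10a\ge2^\ell-2^{\ell/2}$. In both cases $a\ge2\cdot2^{\ell/2}$. By \eqref{eq:average},
\[
(M-I)\bar y=(v_{t^*}-E_{t^*})+G_{t^*}-(I-P)\Xi_{t^*}-y_0 .
\]
The first term has norm at most $11a$, and each of the others has norm at most $a/2$. So $\|(M-I)\bar y\|\le13a$. The projection $Q$ annihilates the two middle terms, so
\[
\kappa\|\bar y\|\ge\|Q(M-I)\bar y\|\ge a/2 .
\]
Hence $\|(M-I)u\|\le26\kappa$. It follows that $u^\top Au\ge\nu-26\kappa\nu\ge(1-27\kappa)\lambda_1$.
\end{proof}

\begin{lemma}\label{lem:search}
For $\gamma\in[1/n,1]$, with probability at least $1-\beta/(4d)$, the output of $\textsc{Search}(\gamma)$ satisfies
\[
u^\top Au\ge(1-\gamma)\lambda_1-\ell^7\sqrt{\sigma w\lambda_1}.
\]
\end{lemma}

\begin{proof}
If $T^*<\ell^3$, the right side is at most $0$. So assume $T^*\ge\ell^3$. Except with probability $O(\ell^5e^{-\ell^2/2})$, every score has noise at most $\sigma\ell$ in absolute value.

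We show by induction that each stage with $T\le T^*$ tries the point $\nu$ given by Lemma~\ref{lem:run}. When it does, one of its $\ell$ runs at $\nu$ succeeds except with probability $(2/3)^\ell$. In the first stage $\hat\lambda=1$ and $1\le\nu\le n$, so $\nu$ has index $|j|\le\ell^2\ln n\le\ell^3$. Suppose that the stage with parameter $T$ succeeds. By \eqref{eq:small} we have $\sigma\ell\le\lambda_1/T$, so after this stage $|\ln(\hat\lambda/\lambda_1)|\le110\ell^2/T$. The point required in the next stage therefore has index $|j|\le221\ell\le\ell^3$.

The last stage with $T\le T^*$ has $T\ge\min\{\ell^3/\gamma,T^*/2\}$. It produces a vector with $\lambda_1-u^\top Au\le\gamma\lambda_1+108\ell^6\sqrt{\sigma w\lambda_1}$. Selecting by score loses at most $2\sigma\ell\le2\ell\sqrt{\sigma w\lambda_1}$ more. There are at most $\ell$ stages, so the probability bound follows from the choice of $\ell$.
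\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Choose $\sigma$ by \eqref{eq:sigma}. To find $u_j$, run \textsc{Search} inside the orthogonal complement of $u_1,\dots,u_{j-1}$. That is, apply the projection $\Pi$ onto this complement to $y_0$ and to each $y_{t+1}$. The sums $\hat b_{t,p}$ and $H_t$ are still formed from the original records. Privacy was shown in Section~\ref{sec:privacy}.

Lemma~\ref{lem:shrink} is unchanged, and projecting $e_t$ does not increase its norm. So the remaining analysis applies to $\Pi A\Pi$ on the range of $\Pi$. The top eigenvalue $\lambda$ of this matrix is at least $\lambda_j$, by the Courant--Fischer theorem. The function $(1-\gamma)\lambda-\ell^7\sqrt{\sigma w\lambda}$ is increasing wherever it is positive. Lemma~\ref{lem:search} and \eqref{eq:scale} now give the accuracy bound.

There are $\tO(k/\gamma)$ iterations in total, and each takes time $\tO(ns+kd)$.
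\end{proof}

\subsection{Accuracy for Small Stable Rank}\label{sec:rank}

The loss in Lemma~\ref{lem:search} grows with $\lambda_1$. When $\lambda_1$ is large, however, the stable rank $r=\tr(A)/\lambda_1\le\min\{d,n/\lambda_1\}$ is small. In this regime we choose $\nu$ slightly \emph{above} $\lambda_1$. The output $y$ of \textsc{Power} may then be mostly noise, but $Xy$ is an approximate leading left singular vector. One more shrunken product turns it into a right singular vector.

The procedure $\textsc{Refine}(\nu)$ has two steps.
\begin{enumerate}
\item Let $T=\min\{n,\lfloor\nu/(2\sigma\ell)\rfloor\}$. If $T<1$, return any unit vector. Otherwise let $y=\textsc{Power}(\nu,T)$.
\item Compute $H_1$ as in Algorithm~\ref{alg:power}, but with $T=1$, $y_0=y$ and $\tau_p=2^{p-\ell}$. Return its normalization.
\end{enumerate}
Each step contributes at most $1/\sigma^2$ to $\sum_t\|\phi_t(x)\|^2$.

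\begin{lemma}\label{lem:refine}
If $\lambda_1\le\nu\le\lambda_1+\sigma\ell$, then with probability at least $1/2$ the output of $\textsc{Refine}(\nu)$ satisfies
\[
u^\top Au\ge\lambda_1-880\,\sigma\ell\sqrt r-16\,\ell^2\sigma w .
\]
\end{lemma}

\begin{proof}
We may assume $\lambda_1\ge4\sigma\ell$. Then $\nu/(4\sigma\ell)\le T\le\nu/(2\sigma\ell)$. Here $P=0$ and $v_0=0$. On the event of Lemma~\ref{lem:split}, induction gives $e_t=v_t=0$ for all $t$. Hence $t^*=T$, and $\bar y$ equals the Gaussian vector $\bar G=\sum_{t<T}G_t$.

For $t\le T$ we have $(\lambda_1/\nu)^t\ge1-T\sigma\ell/\nu\ge1/2$. So the component of $\bar G$ along a leading eigenvector has standard deviation at least $T/2$. With probability at least $0.9$,
\[
\|X\bar G\|\ge\sqrt{\lambda_1}\,T/20 .
\]
The vector $(M-I)\bar G=G_T-G_0-\Xi_T$ has covariance at most $12I$. By Markov's inequality, $\|X(M-I)\bar G\|\le11\sqrt{\tr A}$ with probability at least $0.9$.

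Let $z=Xy$. Since $XX^\top z-\nu z=\nu X(M-I)y$, on these events
\[
\frac{\|X^\top z\|^2}{\|z\|^2}\ge\nu-\frac{\|XX^\top z-\nu z\|}{\|z\|}\ge\nu-\frac{220\,\nu\sqrt r}{T}\ge\lambda_1-880\,\sigma\ell\sqrt r .
\]

We turn to the second step. As $\|\bar G\|\le T2^{\ell/2}$, we have $\|z\|\ge\sqrt{\lambda_1}\,2^{-\ell/2}/20$. The records of level $0$ contribute to $X^\top z$ a vector of norm at most $\sqrt{\lambda_1n}\,2^{-\ell}\le\|z\|$. By Lemma~\ref{lem:shrink}, with probability at least $0.99$,
\[
\|H_1-X^\top z\|\le\big(1+\ell\sqrt{8\sigma w}\big)\|z\|\le4\ell\sqrt{\sigma w}\,\|z\| .
\]
Finally, $H_1$ lies on the line spanned by $u$. Therefore
\[
\|Xu\|^2\|z\|^2\ge\langle X^\top z,u\rangle^2\ge\|X^\top z\|^2-\|X^\top z-H_1\|^2 .
\]
Dividing by $\|z\|^2$ gives the claim.
\end{proof}

We now assemble the full algorithm, with $k=1$ in \eqref{eq:sigma}. Compute $\lambda_1$ deterministically to within $\pm1$. The result has sensitivity at most $3$. Add Laplace noise of scale $6/\eps$, and then add $\sigma\ell/2$. This spends the remaining $\eps/2$ and gives a value $\nu$. Since $\sigma\ge\ell^3/\eps$, the hypothesis of Lemma~\ref{lem:refine} holds except with probability $e^{-\ell}$.

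Run $\textsc{Search}(1/n)$ once and $\textsc{Refine}(\nu)$ independently $\ell$ times. Score the outputs as in Algorithm~\ref{alg:search} and return the best. Lemmas~\ref{lem:privacy}, \ref{lem:search} and \ref{lem:refine} give the following.

\begin{corollary}\label{cor:both}
This algorithm is private and runs in polynomial time. On every sample, with probability at least $1-\beta$,
\[
\lambda_1-u^\top Au\le\tO\Big(\sigma w+\min\big\{\sqrt{\sigma w\lambda_1},\ \sigma\sqrt r\big\}\Big).
\]
\end{corollary}

\subsection{Lower Bounds}\label{sec:lower}

Let $q=s-1$ and $c=10^{-6}$, and assume $\eps\le c$ and $\delta\le c/n$. Put $m^*=\lfloor c\sqrt q/\eps\rfloor$ in the approximate case and $m^*=\lfloor cq/\eps\rfloor$ in the pure case. Then $m^*\ge1$ and $m^*=\Theta(\Gamma)$. Replacing a record takes one removal and one addition, so a private algorithm is $(2\eps,3\delta)$-private under replacement.

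\begin{lemma}\label{lem:hard}
Let $1\le m\le m^*$ and $L\ge1$ be integers with $N=mL\le n$, and let $R=m\sqrt L$. Split the coordinates of $\reals^{qL}$ into $L$ blocks of size $q$. There are random unit vectors $v_1,\dots,v_N$, with $m$ supported on each block, whose sum $b$ has the following properties.
\begin{enumerate}
\item $\|b\|\le R$ and $\bE\|b\|^2\ge R^2/3$.
\item If a private algorithm maps $v_1,\dots,v_N$ to a vector $a$ with $\|a\|\le1$, then $\bE\langle a,b\rangle\le R/100$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound $\|b\|\le R$ holds for any such vectors. Write $B(i)$ for the block of $v_i$.

\emph{Approximate case.} Draw $\mu$ uniformly from $[-1,1]^{qL}$. Given $\mu$, draw independent sign vectors $z_i$ on the blocks $B(i)$, with independent entries and mean $\mu_{B(i)}$. Let $v_i=z_i/\sqrt q$. Then $\bE\|b\|^2\ge(m^2/q)\,\bE\|\mu\|^2=R^2/3$.

Let $Z_i=\langle a,z_i-\mu_{B(i)}\rangle$ and $F_j(\mu)=\bE[a_j\mid\mu]$. Differentiating the likelihood gives
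\[
(1-\mu_j^2)\,\partial_jF_j=\bE\Big[a_j\sum_{i:\,j\in B(i)}(z_{ij}-\mu_j)\ \Big|\ \mu\Big].
\]
Integrating by parts and summing over $j$ yields $\sum_i\bE Z_i=2\,\bE\langle a,\mu\rangle$. Hence
\[
\sqrt q\ \bE\langle a,b\rangle=(1+m/2)\sum_i\bE Z_i .
\]

Let $a'$ be the output when $z_i$ is replaced by a conditionally independent copy, and let $Z_i'=\langle a',z_i-\mu_{B(i)}\rangle$. Given $\mu$, the vectors $a'$ and $z_i$ are independent, and $a'$ is distributed as $a$. So $\bE Z_i'=0$ and $\bE|Z_i'|\le\bE\|a_{B(i)}\|$. Both $Z_i$ and $Z_i'$ are bounded by $2\sqrt q$ in absolute value. Applying privacy to their positive and negative parts gives
\[
\bE Z_i\le\sinh(2\eps)\,\bE|Z_i'|+12\delta\sqrt q\le3\eps\,\bE\|a_{B(i)}\|+12\delta\sqrt q .
\]
Since $\sum_i\|a_{B(i)}\|\le R$ and $m\le R$, we conclude that
\begin{equation}\label{eq:fp}
\bE\langle a,b\rangle\le R\,\big(5\eps m/\sqrt q+18\delta N\big)\le R/100 .
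\end{equation}

\emph{Pure case.} If $q<40000$, then $\eps m/\sqrt q\le200c$, and \eqref{eq:fp} still holds. Otherwise draw one uniform sign vector $z_B$ for each block, and let $v_i=z_{B(i)}/\sqrt q$. Then $\|b\|=R$.

Let $Y_B=\langle a_B,z_B\rangle/\|a_B\|$, with $0/0=0$. If $a$ were computed from an independent copy of $z_B$, we would have $\bE e^{Y_B^2/4}\le\sqrt2$. By group privacy, the true value is at most $\sqrt2\,e^{2\eps m}$. Jensen's inequality gives $\bE Y_B^2\le8\eps m+2$. By the Cauchy--Schwarz inequality,
\[
\bE\langle a,b\rangle\le\frac m{\sqrt q}\Big(\sum_B\bE Y_B^2\Big)^{1/2}\le R\sqrt{\frac{8\eps m+2}q}\le\frac R{100}.\qedhere
\]
\end{proof}

To embed this problem in PCA, add a coordinate with basis vector $e_0$ and form the $s$-sparse records
\[
x_i=(e_0+v_i/10)/\sqrt2 .
\]
For a unit vector $u$, let $u_0=\langle u,e_0\rangle$ and let $u'$ be its restriction to the blocks. Since $\|\sum_iv_iv_i^\top\|\le m$,
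\begin{equation}\label{eq:form}
0\ \le\ 2\sum_i\langle x_i,u\rangle^2-Nu_0^2-\tfrac15u_0\langle u',b\rangle\ \le\ \tfrac m{100}\|u'\|^2 .
\end{equation}

\begin{lemma}\label{lem:lower}
Every private algorithm has a sample on which $\lambda_1-\bE\,u^\top Au\ge\min\{n,m^*\}/1000$. Moreover, if $L\ge1$ is an integer with $sL\le d$ and $m^*sL^2\le n$, then it has a sample with $m^*L/2\le\lambda_1\le m^*L$ on which
\[
\lambda_1-\bE\,u^\top Au\ge m^*\sqrt L/100 .
\]
\end{lemma}

\begin{proof}
It suffices to prove each bound on average over a random sample.

For the first bound take $L=1$ and $m=\min\{n,m^*\}$, so that $N=R=m$. By \eqref{eq:form},
\[
2u^\top Au\le m-\tfrac m2\|u'\|^2+\tfrac15u_0\langle u',b\rangle .
\]
If $\|u'\|>2/5$, the right side is at most $m$, and we set $a=0$. Otherwise we set $a=\frac52u_0u'$. In both cases $\|a\|\le1$ and $2u^\top Au\le m+\frac2{25}\langle a,b\rangle$. Lemma~\ref{lem:hard} gives $2\,\bE u^\top Au\le m+m/1250$. On the other hand,
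\[
2\lambda_1\ge\frac2m\Big\|\sum_ix_i\Big\|^2=m+\frac{\|b\|^2}{100m},
\]
which has expectation at least $m+m/300$. The first bound follows.

For the second bound take $m=m^*$. For each of the $qL$ block coordinates $j$, add $N$ copies of the record $e_j/\sqrt2$. These records are fixed in advance. They give every block coordinate about the same variance as $e_0$, so that the loss becomes linear in $b$. The sample has $N(1+qL)\le msL^2\le n$ records and uses $1+qL\le d$ coordinates. With $a=2u_0u'$, which has norm at most $1$, \eqref{eq:form} gives
\[
2u^\top Au\le N+\tfrac1{10}\langle a,b\rangle+\tfrac m{100}.
\]
The test vector $(e_0+b/\|b\|)/\sqrt2$ gives $2\lambda_1\ge N+\|b\|/10$. In particular $N/2\le\lambda_1\le N$. Since $\bE\|b\|\ge\bE\|b\|^2/R\ge R/3$,
\[
2\,\bE[\lambda_1-u^\top Au]\ge R\Big(\frac1{30}-\frac1{1000}-\frac1{100}\Big)\ge\frac R{50}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:scale}
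Given $\lambda\ge\Gamma$, take $L=\lceil\lambda/m^*\rceil$. If $d\ge2s\lambda$ and $n\ge4s\lambda^2$, Lemma~\ref{lem:lower} gives a sample with $\lambda_1=\Theta(\lambda)$ and expected loss $\Omega(\sqrt{\Gamma\lambda})$. This matches Theorem~\ref{thm:fast} for $k=1$.
\end{remark}

\subsection{Optimal Rates}

It remains to put the bounds together.

\begin{proof}[Proof of Theorems~\ref{thm:approx} and~\ref{thm:pure}]
In terms of $\Gamma$, both theorems state that $n$ times the minimax error is of order
\begin{equation}\label{eq:rate}
\min\Big\{n,\ \ \Gamma\sqrt{d/s},\ \ \Gamma+\Gamma^{3/4}(n/s)^{1/4}\Big\}.
\end{equation}

For the upper bound, apply Corollary~\ref{cor:both} with $\beta=1/(2n)$. The loss never exceeds $n$, so the failure event adds less than $1\le\Gamma$ to its expectation. Since $r\le d$, \eqref{eq:scale} gives the second term of \eqref{eq:rate}. For the third, bound the minimum by the geometric mean and use $r\lambda_1\le n$:
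\[
\min\big\{\sqrt{\sigma w\lambda_1},\ \sigma\sqrt r\big\}\le(\sigma^3wn)^{1/4}=\tO\big(\Gamma^{3/4}(n/s)^{1/4}\big).
\]

For the lower bound, suppose first that $n<m^*s$. Then \eqref{eq:rate} is $O(\min\{n,\Gamma\})$, and the first part of Lemma~\ref{lem:lower} suffices. Otherwise apply the second part with $L=\lfloor\min\{d/s,\sqrt{n/(m^*s)}\}\rfloor\ge1$. It gives loss $\Omega(\min\{\Gamma\sqrt{d/s},\ \Gamma^{3/4}(n/s)^{1/4}\})$. In this range $\Gamma=O(\Gamma^{3/4}(n/s)^{1/4})$, so this matches \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Let $u_*$ be a leading eigenvector of $C$, and let $D=\|A/n-C\|_F$. Since $\bE D^2\le1/n$, we have $D^2\le100/n$ with probability at least $0.99$. For $n\ge400/\GAP$, Chebyshev's inequality gives $\lambda_1\ge u_*^\top Au_*\ge n\,\GAP/2$ with probability at least $0.99$. Then $r\le2/\GAP$. By Corollary~\ref{cor:both} with $\beta=0.01$, the error on the sample is
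\[
\hat\eta=\tO\Big(\frac\Gamma n\Big(1+\frac1{\sqrt{s\,\GAP}}\Big)\Big).
\]
Let $\eta=\lambda_1(C)-u^\top Cu$. Then $\|uu^\top-u_*u_*^\top\|_F^2=2(1-\langle u,u_*\rangle^2)\le2\eta/\GAP$. Hence $\eta\le\hat\eta+D\sqrt{2\eta/\GAP}$, which implies $\eta\le2\hat\eta+2D^2/\GAP$. This is at most $\alpha$ for the stated $n$.
\end{proof}

\section{Discussion}

We determined the optimal error of private PCA for the leading component of sparse data, under pure and under approximate privacy. Sparsity lowers the cost of privacy as well as the running time, and a single power method obtains both gains without an eigengap.

The method extends beyond sparse records. Lemmas~\ref{lem:search} and~\ref{lem:refine} hold for any norm. Under approximate privacy they give loss $\tO(w/\eps+\min\{\sqrt{w\lambda_1/\eps},\sqrt r/\eps\})$ for records in the intersection of the unit ball with a norm ball of Gaussian width $w$. The algorithm is efficient whenever shrinkage is, which covers group-sparse records and records that are low-rank matrices.

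Some questions remain. We do not claim that the factor $k^{1/4}$ in Theorem~\ref{thm:fast} is necessary. Our logarithmic factors are large, and we have not tried to reduce them. Finally, the minimax rates use up to $\tO(n)$ passes over the data, and we do not know whether they can be attained in nearly linear time.

\end{document}
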